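# The Depth of Bayes Optimal Message Passing on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of message passing are needed for Bayes optimal node classification in the two-class contextual stochastic block model with constant expected degree and arbitrary feature distributions. We show that the squared error of the best predictor of depth $\ell$ exceeds the global Bayes risk by $\Theta(\rho^\ell)$, where $\rho<1$ is the spectral radius of an explicit operator. We then compute $\log(1/\rho)$ up to universal constants. It is of order $\sqrt D+D$ with $D=s+\kappa-1-\log\kappa$, where $\kappa$ is the Kesten–Stigum ratio of the graph and $s$ is the Bhattacharyya distance between the feature distributions. Near the Kesten–Stigum threshold we obtain the sharp constant. For Gaussian features, the same results hold for the misclassification error. In particular, at the threshold and with a small feature signal-to-noise ratio $\gamma$, about $\log(1/\epsilon)/(2\gamma)$ layers are necessary and sufficient for excess error $\epsilon\to0$. Furthermore, we extend the results to graphs with $n$ nodes and accuracies polynomially small in $n$.

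## 1 Introduction

A message-passing graph neural network (GNN) with $\ell$ layers classifies a node using the data within distance $\ell$ of it. Much of the theory of depth describes how particular architectures deteriorate as layers are added, through oversmoothing [10, 16] or bottlenecks [2]. A more basic question concerns the data itself: how large must $\ell$ be before any architecture can compete with a classifier that sees the whole graph?

In this work, we answer this question for the sparse two-class contextual stochastic block model (CSBM) [6] with fixed feature distributions. The main difficulty lies just above the Kesten–Stigum threshold $\kappa=1$. There, weak evidence is amplified by a factor $\kappa$ in each layer, so distant nodes can become irrelevant only because the messages saturate. We prove an inequality that turns saturation into contraction: perturbations of the messages shrink by a fixed power of the factor by which information fails to add up. Since information is bounded, this factor must average about $1/\kappa$ per layer, however weak the features are.

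**Related Work.** Baranwal, Fountoulakis and Jagannath [4] defined local Bayes optimality for node classification through the local weak limit, and derived a classifier that weights the evidence of each node by its distance. We use their criterion, and allow the classifier to see all edges of the neighbourhood.

The depth question was recently studied by Baranwal [3] for this distance-weighted classifier, with features that are symmetric under exchange of the classes. For $\kappa<1$, its error is within $O(\kappa^{\ell/3})$ of its own limit. For $\kappa>1$, the bound in [3] has content only when $\kappa>17$. That work leaves open whether logarithmic depth is necessary. It also conjectures that exact belief propagation improves geometrically on both sides of the threshold, with a strictly faster exponent than the distance-weighted classifier below it.

A second line of work asks whether local algorithms are optimal in the limit $\ell\to\infty$. This was conjectured by Kanade, Mossel and Schramm [9], and proved in parts of the parameter range by Mossel and Xu [15], building on [14]. Two results, both for symmetric side information, are closest to ours. Abbe, Cornacchia, Gu and Polyanskiy [1] obtain an asymptotic contraction factor $\kappa e^{-s-(\kappa-1)_+/2}$ per layer. For weak features this exceeds one when $1<\kappa<3.51$. Yu and Polyanskiy [19] prove convergence for every $\kappa$, through a contraction that is not multiplicative. Neither work determines the rate or gives a lower bound on the depth.

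Our proofs use several known ideas. The Bhattacharyya potential is from [1], and measuring a perturbation against the channel itself is in the spirit of the degradation index of [19]. Linear estimators and second-moment identities for merging trees appear in [5, 7], and $\chi^2$-information under a varying prior is used to compare channels in [11]. Our operator is the linear stability operator of the cavity method [12]. Expansions near the threshold, without features, appear in [8, 18].

**Our Contributions.** We prove the following.

1. For arbitrary features, the excess squared error at depth $\ell$ is $\Theta(\rho^\ell)$. This determines the required depth up to an additive constant (Theorem 1).
2. The exponent $\log(1/\rho)$ is of order $\sqrt D+D$, with constants independent of the degree, the homophily and the features (Theorem 2). Near the threshold we find its exact asymptotics (Theorem 3). There are two main consequences:
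   - Away from the threshold, the exponent stays bounded below as the features become weak.
   - At the threshold, it is of the order of the square root of the feature information.
3. The same law holds for the misclassification error with Gaussian features (Theorem 4), and on finite graphs against the global Bayes classifier (Theorem 5).

## 2 Architecture

Our lower bounds apply to every architecture of a given depth. The upper bounds are attained by belief propagation [17], which we write as a GNN with one scalar state on each directed edge. Let $N(u)$ be the set of neighbours of $u$, and define

$$x\oplus z=\frac{x+z}{1+xz}=\tanh(\operatorname{artanh}x+\operatorname{artanh}z).$$

**Architecture 1.** Given node features $X_v$, an encoder $m$ with values in $[-1,1]$ and a parameter $\theta\in(-1,1)$, let

$$h^{(0)}_{v\to u}=m(X_v),\qquad h^{(k)}_{v\to u}=m(X_v)\oplus\bigoplus_{v'\in N(v)\setminus\{u\}}\theta h^{(k-1)}_{v'\to v}.$$

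The output at depth $\ell\ge1$ is $m(X_u)\oplus\bigoplus_{v\in N(u)}\theta h^{(\ell-1)}_{v\to u}$, and at depth zero it is $m(X_u)$. The predicted label is the sign of the output.

## 3 Theoretical Analysis and Discussion

We first define the risks to be compared and the data model. We then state the depth law, examine its regimes, and pass to finite graphs.

### 3.1 Local and Global Bayes Risk

A predictor has *depth $\ell$* if its output at a node $o$ is a function of the subgraph induced by the nodes within distance $\ell$ of $o$, together with their features. There is no restriction on its width or running time.

For a random graph with $n$ nodes, labels $y_v\in\{\pm1\}$ and a uniform root $o$, let $R_{n,\ell}$ be the least value of $\mathbb E(y_o-\hat y)^2$ over predictors of depth $\ell$. Let $\mathcal E_{n,\ell}$ be the least misclassification probability. We write $R_{n,\infty}$ and $\mathcal E_{n,\infty}$ when the predictor sees the entire graph and all features. Dropping the index $n$ refers to the same quantities on the local weak limit.

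### 3.2 Data Model

The labels are independent and uniform. Given the labels, pairs of nodes are joined independently, with probability $a/n$ within a class and $b/n$ across classes, where $a,b>0$ and $a\neq b$. The features are conditionally independent, and $X_v$ has density $p_{y_v}$ with respect to some base measure. Set

$$\Delta=\frac{a+b}2,\qquad \theta=\frac{a-b}{a+b},\qquad \kappa=\Delta\theta^2,$$

$$m=\frac{p_+-p_-}{p_++p_-},\qquad \chi=\mathbb E\,m(X_v)^2,\qquad s=-\log\int\sqrt{p_+p_-}.$$

We assume only that $0<s<\infty$, so that the features are neither useless nor perfect. For Gaussian features $\mathcal N(\pm\mu,\sigma^2 \mathbf I)$ with $\gamma=\|\mu\|/\sigma$, we have $s=\gamma^2/2$, and $\chi\sim\gamma^2$ as $\gamma\to0$. Training labels can be included in the features. For example, revealing each label with probability $p$, and nothing else, gives $\chi=p$ and $s=-\log(1-p)$.

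The local weak limit is a Galton–Watson tree with $\mathrm{Poi}(\Delta)$ offspring, in which each child inherits the label of its parent with probability $(1+\theta)/2$ [13]. On this tree, Architecture 1 with the above $m$ and $\theta$ computes the posterior mean of $y_o$ given the data up to depth $\ell$. It therefore attains $R_\ell$ and $\mathcal E_\ell$.

Let $\bar R_\ell$ be the risk of an oracle that also sees the true labels at depth $\ell+1$. By the Markov property, $\bar R_\ell\le R_\infty\le R_\ell$.

### 3.3 Optimal Depth

Let $M$ be the posterior mean of $y_o$ given the whole tree and its features. On continuous functions on $I=[-|\theta|,|\theta|]$, define

$$(\mathcal Lg)(u)=\kappa\,\mathbb E\left[\frac{(1-M^2)^2}{(1+uM)^3}\,g\big(\theta(u\oplus M)\big)\right],\tag{1}$$

and let $\rho$ be the spectral radius of $\mathcal L$.

**Theorem 1 (Optimal depth).** *We have $0<\rho<1$, and*

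$$R_\ell-R_\infty=\Theta(\rho^\ell),\qquad R_\ell-\bar R_\ell=\Theta(\rho^\ell).$$

*Hence, for $0<\epsilon<1$, the least depth with $R_\ell-R_\infty\le\epsilon$ is*

$$\frac{\log(1/\epsilon)}{\log(1/\rho)}+O(1).\tag{2}$$

*The implicit constants depend on the model, but not on $\ell$ or $\epsilon$.*

The law of $M$ has no closed form in general. Our main result expresses the exponent through the two signal strengths alone.

**Theorem 2 (The exponent).** *Let $D=s+\kappa-1-\log\kappa$. There is a universal constant $c>0$ such that*

$$c\,(\sqrt D+D)\le\log(1/\rho)\le10\,(\sqrt D+D).$$

*Moreover, $\rho\le\min\{\kappa e^{-s},\kappa^{-1/100}\}$.*

Thus the risk of exact belief propagation converges geometrically on both sides of the threshold, with a ratio strictly below $\kappa$. This confirms, for the risk, the behaviour conjectured in [3]. The bound $\rho\le\kappa^{-1/100}$ does not involve the features. Above the threshold, weak features delay the onset of convergence (see Proposition 4.8), but they cannot make the eventual rate arbitrarily slow.

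### 3.4 Comparative Study

Let us look more closely at the regime where $D$ is small and many layers are needed.

**Theorem 3 (Critical window).** *Along any sequence of models with $\kappa\to1$, $\chi\to0$ and $|\theta|$ bounded away from one,*

$$1-\rho=(1+o(1))\sqrt{(\kappa-1)^2+4\chi}.$$

We now turn to the misclassification error.

**Theorem 4 (Misclassification error).** *For all features, $\mathcal E_\ell-\mathcal E_\infty=O(\rho^{\ell/2})$. Suppose that the law of $m(X_v)$, restricted to $(-1,1)$, has a bounded density that is bounded away from zero on $I$. Then*

$$\mathcal E_\ell-\mathcal E_\infty=\Theta(\rho^\ell).$$

*The assumption holds for Gaussian features, with or without revealed labels.*

For Gaussian features with $\gamma\le1$, the coefficient of $\log(1/\epsilon)$ in the required depth is therefore as follows, up to universal constants.

| Graph signal | $\kappa\le1/2$ | $1/2\le\kappa\le2$ | $\kappa\ge2$ |
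|---|---|---|---|
| $1/\log(1/\rho)$ | $1/\log(1/\kappa)$ | $1/(\lvert\kappa-1\rvert+\gamma)$ | $1/\kappa$ |

When the graph is weak, distant evidence does not reach the root. When it is strong, nearby evidence already decides the label. The worst case over all graphs has order $1/\gamma$ and is attained at $\kappa=1$. For a fixed graph model at the threshold, Theorem 3 gives the coefficient $(1+o(1))/(2\gamma)$ as $\gamma\to0$. With only a fraction $p\to0$ of revealed labels, the coefficient for squared error is $(1+o(1))/(2\sqrt p)$.

### 3.5 Non-asymptotic Setting

On a finite graph, a global classifier can also use long cycles and the absence of edges. The next result shows that these are worth a polynomially small amount.

**Theorem 5 (Depth for fixed $n$).** *There is $\beta>0$, depending on the model, such that uniformly in $\ell\in\{0,1,\ldots,\infty\}$,*

$$|R_{n,\ell}-R_\ell|+|\mathcal E_{n,\ell}-\mathcal E_\ell|=O(n^{-\beta}).$$

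*For large $n$ and $n^{-\beta/2}\le\epsilon<1$, the least depth with $R_{n,\ell}-R_{n,\infty}\le\epsilon$ is given by (2), and Architecture 1 attains this accuracy at a depth of the form (2). Under the assumption of Theorem 4, the same holds for the misclassification error.*

## 4 Proofs

### 4.1 Preliminary Results

An *experiment* $A$ is an observation of a uniform label $y\in\{\pm1\}$. Its *score* is the posterior mean $x$ of $y$, so that $\mathbb Ex=0$. We call $A$ *regular* if $|x|<1$ almost surely. For $|u|<1$, define

$$J(A)=\mathbb Ex^2,\qquad Z(A)=\mathbb E\sqrt{1-x^2},\qquad F_A(u)=\mathbb E\frac{x^2}{1+ux},\qquad Q_A(u)=(1-u^2)F_A(u).$$

The Bayes squared error is $1-J(A)$, and $J(A)=F_A(0)$. Since $u\oplus x=u+(1-u^2)x/(1+ux)$, we have

$$Q_A(u)=\mathbb E[x\,(u\oplus x)]\in[0,1].\tag{3}$$

We set $Q_A(\pm1)=0$. The function $x^2/(1+ux)$ is convex in $x$, so additional observations can only increase $F_A$.

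For an experiment $B$ with score $z$, define the positive operators

$$L_Bg(u)=\mathbb E\left[\frac{(1-z^2)^2}{(1+uz)^3}g(u\oplus z)\right],\qquad T_Bg(u)=\mathbb E\left[\sqrt{1-z^2}\,g(u\oplus z)\right].$$

Here the integrands are zero when $|z|=1$. Finally, let $w(u)=(1-u^2)^{-3/2}$.

We write $A\otimes B$ for the experiment that observes both, independently given $y$. Given $y$, the observation of $A$ has density $1+yx$ with respect to its marginal law. Consequently, if $x$ and $z$ are *independent* scores of $A$ and $B$, then the score of $A\otimes B$ is $x\oplus z$ under the measure with density $1+xz$.

**Lemma 4.1.** *Let $A$ be regular and $B$ be arbitrary, with independent scores $x,z$. Then:*

1. $F_{A\otimes B}=F_B+L_BF_A$.
2. $L_B(wg)=w\,T_Bg$, $\;T_{A\otimes B}=T_BT_A$, *and* $T_B1=Z(B)$.
3. $Q_{A\otimes B}(u)=\mathbb E\,Q_A(u\oplus z)+\mathbb E\,Q_B(u\oplus x)$. *In particular,* $T_BQ_A\le Q_{A\otimes B}$.
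4. $J(A)+J(B)-J(A\otimes B)=\mathbb E\dfrac{x^2z^2(2-x^2-z^2)}{1+xz}\ge0$.

*Proof.* Put $v=u\oplus z$ and

$$N=1+xz+u(x+z)=(1+uz)(1+vx).$$

Then $F_{A\otimes B}(u)=\mathbb E[(x+z)^2/N]$. Part 1 follows from $\mathbb Ex=0$ and the identities

$$\frac{(x+z)^2}{1+vx}=z^2+(2z-vz^2)x+\frac{(1-vz)^2x^2}{1+vx},\qquad 1-vz=\frac{1-z^2}{1+uz}.$$

Part 2 follows from the associativity of $\oplus$ and

$$1-(u\oplus z)^2=\frac{(1-u^2)(1-z^2)}{(1+uz)^2}.\tag{4}$$

By (3), $Q_{A\otimes B}(u)=\mathbb E[(x+z)(u\oplus x\oplus z)]$. Applying (3) to each of the two summands gives part 3. For part 4, write

$$x^2+z^2-\frac{(x+z)^2}{1+xz}=-xz(2-x^2-z^2)+\frac{x^2z^2(2-x^2-z^2)}{1+xz},$$

and note that the first term on the right has mean zero. ∎

Let $B^{[t]}$ consist of a $\mathrm{Poi}(t)$ number of conditionally independent copies of $B$, with the number observed. The experiments $B^{[t]}\otimes B^{[t']}$ and $B^{[t+t']}$ have the same score law. If $B$ is regular, so is $B^{[t]}$.

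**Lemma 4.2.** *Let $B$ be regular, let $A$ be arbitrary, and put $j=J(A)+tJ(B)$. Then*

$$\frac j{1+j}\le J(A\otimes B^{[t]})\le j,\qquad Z(A\otimes B^{[t]})=Z(A)e^{-t(1-Z(B))}.$$

*Proof.* The upper bound and the formula for $Z$ follow from parts 4 and 2 of Lemma 4.1. For the lower bound, let $\Sigma$ be the sum of the individual scores. The score of any experiment has conditional mean $yJ$ given $y$. Thus $\mathbb E[y\Sigma]=j$ and

$$\mathbb E\Sigma^2=j+2tJ(A)J(B)+t^2J(B)^2\le j+j^2.$$

In $\mathbb E[y\Sigma]$, replace $y$ by its posterior mean and apply the Cauchy–Schwarz inequality. ∎

**Fact 4.3.** *If a positive operator $\mathcal A$ on $C(I)$ satisfies $c_1g\le\mathcal Ag\le c_2g$ for a strictly positive $g\in C(I)$ and $c_1,c_2\ge0$, then its spectral radius lies in $[c_1,c_2]$.*

This follows by iteration, since $\|\mathcal A^k\|=\max_I\mathcal A^k1$.

### 4.2 Contraction from Saturation

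The next lemma is the main step. Throughout, $\delta=1/100$.

**Lemma 4.4 (Doubling).** *If $A$ is regular and $J(A)>0$, then pointwise on $(-1,1)$,*

$$2\,T_AQ_A\le\left(\frac{J(A\otimes A)}{2J(A)}\right)^{\delta}Q_{A\otimes A}.$$

*Proof.* Let $x,z$ be independent scores of $A$, and let $N$ be as above. Write $Q=Q_A$, $J=J(A)$ and $\tau=J-|\mathbb Ex^3|\in[0,1]$. Fix $u$, and set

$$H_0=\mathbb E\,Q(u\oplus z),\qquad H_2=\mathbb E[z^2Q(u\oplus z)].$$

Lemma 4.1 gives $Q_{A\otimes A}(u)=2H_0$. Since $\sqrt{1-z^2}\le1-z^2/2$, we also have $T_AQ(u)\le H_0-H_2/2$. We will show that $\tau$ controls both the ratio $H_2/H_0$ and the loss of information.

By (4),

$$Q(u\oplus z)=(1-u^2)\,\frac{1-z^2}{1+uz}\;\mathbb E_x\frac{x^2}{N}.\tag{5}$$

Insert (5) into $H_2$, symmetrize in $x$ and $z$, and use

$$(1-z^2)(1+ux)+(1-x^2)(1+uz)=(1-xz)N+(1-x^2)(1-z^2).$$

Dropping the last term gives

$$H_2\ge\frac{1-u^2}2\,\mathbb E\frac{x^2z^2(1-xz)}{(1+ux)(1+uz)}\ge\frac{1-u^2}4\,\mathbb E\frac{x^2(J-x\,\mathbb Ez^3)}{1+ux}\ge\frac\tau4\,Q(u).\tag{6}$$

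Next, $N=(1+ux)(1+z(u\oplus x))\ge(1+ux)(1-|z|)$ and $1+uz\ge1-|z|$. Hence (5) yields

$$(1-z^2)Q(u\oplus z)\le(1+|z|)^2Q(u)\le4Q(u).$$

It follows that $H_0\le H_2+4Q(u)$. Together with (6), this gives $\tau H_0\le17H_2$, and so

$$2T_AQ(u)\le(1-\tau/34)\,Q_{A\otimes A}(u).\tag{7}$$

Finally, $2-x^2-z^2\le2(1-|xz|)\le2(1-xz)(1+xz)$. By part 4 of Lemma 4.1,

$$2J-J(A\otimes A)\le2\,\mathbb E[x^2z^2(1-xz)]=2\big(J^2-(\mathbb Ex^3)^2\big)\le4J\tau.$$

The ratio $r=J(A\otimes A)/(2J)$ therefore satisfies $1-r\le2\tau$. It lies in $[1/2,1]$, so $\log(1/r)\le(2\log2)(1-r)\le2.8\,\tau$. Thus $1-\tau/34\le e^{-\tau/34}\le r^\delta$, and (7) proves the lemma. ∎

Since the Poisson law is infinitely divisible, we can apply the lemma repeatedly.

**Lemma 4.5.** *If $B$ is regular, $J(B)>0$ and $P=B^{[\Delta]}$, then*

$$\Delta\,T_PQ_B\le\left(\frac{J(P)}{\Delta J(B)}\right)^\delta Q_P.$$

*Proof.* Let $t_i=2^{-i}\Delta$ and $A_i=B^{[t_i]}$, so that $A_i\otimes A_i$ has the score law of $A_{i-1}$. Apply Lemma 4.4 successively to $A_k,\ldots,A_1$. The ratios telescope, and we obtain

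$$2^kT_{A_1}\cdots T_{A_k}Q_{A_k}\le\left(\frac{J(P)}{2^kJ(A_k)}\right)^\delta Q_P.$$

The event that $A_k$ contains exactly one copy of $B$ gives $2^kQ_{A_k}\ge\Delta e^{-t_k}Q_B$, and at $u=0$ the same bound for $J$. Also, $T_{A_1}\cdots T_{A_k}=T_{B^{[\Delta-t_k]}}$. For each $u$, the quantity $T_{B^{[t]}}Q_B(u)$ is a Poisson average of bounded terms, so it is continuous in $t$. Let $k\to\infty$. ∎

We now return to the tree. Let $S$ be the experiment given by one feature, so that $J(S)=\chi$ and $Z(S)=e^{-s}$. If $V$ has score $x$, let $\theta V$ be the experiment on a parent obtained by applying $V$ to a child. It has score $\theta x$, so it is regular and $F_{\theta V}(u)=\theta^2F_V(\theta u)$. One layer maps $V$ to

$$\mathsf{BP}(V)=S\otimes(\theta V)^{[\Delta]}.$$

The experiment $V_*$ that observes the whole tree has score $M$ and satisfies $V_*=\mathsf{BP}(V_*)$. Define

$$\mathcal L_Vg=\kappa\,L_V[g(\theta\,\cdot)],\qquad g_V=wQ_V=\frac{F_V}{\sqrt{1-u^2}}.$$

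The operator (1) is $\mathcal L_{V_*}$ restricted to $I$.

**Lemma 4.6.** *Let $V'=\mathsf{BP}(V)$. Then $\mathcal L_{V'}w\le\kappa Z(V')\,w$. If $J(V)>0$, then also*

$$\mathcal L_{V'}g_V\le\min\left\{1,\frac{J(V')}{\kappa J(V)}\right\}^\delta g_{V'}.$$

*Proof.* The first claim follows from $w(\theta u)\le w(u)$ and part 2 of Lemma 4.1. For the second, put $B=\theta V$ and $P=B^{[\Delta]}$. We have

$$\theta^2g_V(\theta u)=\frac{F_B(u)}{\sqrt{1-\theta^2u^2}}\le w(u)Q_B(u).$$

Lemmas 4.1 and 4.5 now give

$$\mathcal L_{V'}g_V\le w\,T_S(\Delta T_PQ_B)\le\left(\frac{J(P)}{\kappa J(V)}\right)^\delta w\,T_SQ_P\le\left(\frac{J(P)}{\kappa J(V)}\right)^\delta g_{V'}.$$

It remains to note that $J(P)\le J(V')$, and that $J(P)\le\kappa J(V)$ by Lemma 4.2. ∎

### 4.3 Optimal Depth

#### 4.3.1 Computing the Excess Risk

Fix an experiment $Y$ and $\lambda\in[0,1]$. Let $V_0^\lambda$ observe $Y$ with probability $\lambda$ and an erasure symbol otherwise. Set $V_k^\lambda=\mathsf{BP}^k(V_0^\lambda)$. This experiment sees the features up to depth $k-1$, and it sees $Y$ at each node of depth $k$ independently with probability $\lambda$.

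For $k=\ell+1$, the risk at $\lambda=0$ is $R_\ell$. The risk at $\lambda=1$ is $R_\infty$ if $Y=V_*$, and it is $\bar R_\ell$ if $Y$ reveals the label.

**Lemma 4.7.** *We have*

$$J(V_k^1)-J(V_k^0)=\int_0^1\big(\mathcal L_{V_k^\lambda}\cdots\mathcal L_{V_1^\lambda}F_Y\big)(0)\,d\lambda.$$

*Proof.* Given the first $k$ generations of the tree, the function $F(u)$ of the root experiment is a polynomial in $\lambda$. Its derivative is the sum, over nodes $v$ at depth $k$, of the increase in $F(u)$ when the observation at $v$ is switched from absent to present. Each increase lies in $[0,(1-u^2)^{-1}]$, and the number of terms has finite mean. We may therefore differentiate under the expectation over the tree. Write $G_k$ for the expected sum, so that $G_k=\partial_\lambda F_{V_k^\lambda}$ and $G_0=F_Y$.

Suppose that $v$ lies in the subtree of a child $v'$ of the root, and let $g$ be the increase that it causes at $v'$. Let $B$ be the root experiment with this subtree removed. By part 1 of Lemma 4.1, the increase at the root is $\theta^2L_B[g(\theta\,\cdot)]$.

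By the Mecke formula for the Poisson law, the expected sum over children is $\Delta$ times the expectation for one additional independent child. For this child, $B$ is a copy of $V_k^\lambda$. Since $L_B$ is linear in the score law, we obtain $G_k=\mathcal L_{V_k^\lambda}G_{k-1}$. Iterate, set $u=0$ and integrate. ∎

**Proposition 4.8.** *For every $\ell\ge0$, we have $R_\ell-\bar R_\ell\le(\kappa e^{-s})^{\ell+1}$. If $\kappa>1$, then also*

$$R_\ell-\bar R_\ell\le\big(1+2(\ell+1)\log\kappa\big)(\chi\kappa^\ell)^{-\delta}.$$

*Proof.* Let $Y$ reveal the label and let $k=\ell+1$. Then $F_Y=(1-u^2)^{-1}\le w$ and $g_{V_0^\lambda}=\lambda w$. For $i\ge1$, we have $Z(V_i^\lambda)\le e^{-s}$. The first part of Lemma 4.6 bounds the integrand in Lemma 4.7 by $(\kappa e^{-s})^k$, which proves the first claim.

For $\lambda>0$, the second part of Lemma 4.6 bounds the same integrand by

$$\frac1\lambda\prod_{i=2}^k\left(\frac{J(V_i^\lambda)}{\kappa J(V_{i-1}^\lambda)}\right)^\delta\le\frac{(\chi\kappa^{k-1})^{-\delta}}\lambda,$$

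because $J(V_1^\lambda)\ge\chi$ and $J(V_k^\lambda)\le1$. Use the first bound for $\lambda\le\kappa^{-2k}$ and the second for $\lambda>\kappa^{-2k}$. The two ranges contribute at most $\kappa^{-k}$ and $2k\log\kappa\cdot(\chi\kappa^\ell)^{-\delta}$, respectively. ∎

Write $J_*=J(V_*)\ge\chi$ and $Z_*=Z(V_*)\ge e^{-s-\Delta}$.

**Lemma 4.9.** *We have $\kappa Z_*^4\le\rho\le\min\{\kappa Z_*,\kappa^{-\delta}\}$.*

*Proof.* The upper bounds follow from Fact 4.3 and Lemma 4.6 with $V=V'=V_*$.

For the lower bound, let $z_1,\ldots,z_k$ be independent copies of $M$. Put $u_1=0$, $u_{i+1}=\theta(u_i\oplus z_i)$ and $\Pi=\prod_i(1+u_iz_i)$. Each $z_i$ is centred and independent of the preceding variables, so $\mathbb E\Pi=1$. Iterating (1) gives

$$\mathcal L^k1(0)=\kappa^k\,\mathbb E\Big[\Pi^{-3}\prod_i(1-z_i^2)^2\Big].$$

By Hölder's inequality,

$$Z_*^k=\mathbb E\prod_i\sqrt{1-z_i^2}\le\big(\kappa^{-k}\mathcal L^k1(0)\big)^{1/4}(\mathbb E\Pi)^{3/4}.$$

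Thus $\|\mathcal L^k\|\ge(\kappa Z_*^4)^k$ for all $k$. ∎

**Theorem (Restatement of Theorem 1).** *We have $0<\rho<1$, and both $R_\ell-R_\infty$ and $R_\ell-\bar R_\ell$ are $\Theta(\rho^\ell)$. Hence (2) holds.*

*Proof.* The first claim follows from Lemma 4.9 and $Z_*\le e^{-s}<1$. For the second, we show that the operators in Lemma 4.7 can all be replaced by $\mathcal L$ at the cost of one constant factor.

Let $\mathcal K$ be the cone of functions $\int(1+ux)^{-3}\nu(dx)$ on $I$, where $\nu$ is a nonzero finite positive measure on $[-1,1]$. It contains the constant $1$, and every $g\in\mathcal K$ satisfies

$$\max_Ig\le\left(\frac{1+|\theta|}{1-|\theta|}\right)^3\min_Ig.\tag{8}$$

If $g(u)=(1+ux)^{-3}$ and $V$ has score $z$, then

$$\mathcal L_Vg(u)=\kappa\,\mathbb E\frac{(1-z^2)^2}{(1+\theta xz)^3\big(1+u((\theta x)\oplus z)\big)^3}.\tag{9}$$

Hence $\mathcal L_V$ preserves $\mathcal K$ whenever $Z(V)>0$. Fact 4.3 gives $\min_I\mathcal L^k1\le\rho^k\le\max_I\mathcal L^k1$. By (8), we conclude that $\mathcal L^k1(0)=\Theta(\rho^k)$.

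Now take either of the two choices of $Y$, and let $i\ge1$. Realize all experiments on the same labelled tree. The scores of $V_i^\lambda$ and of $V_*$ both have the score of $V_i^0$ as a conditional expectation, and both experiments have risk at least $\bar R_{i-1}$. Their $L^2$ distance is therefore at most

$$\varepsilon_i=2\,(R_{i-1}-\bar R_{i-1})^{1/2}.$$

Proposition 4.8 shows that $\sum_i\varepsilon_i<\infty$, using its first bound if $\kappa\le1$ and its second otherwise.

The integrand in (9) is bounded and Lipschitz in $z\in[-1,1]$, uniformly over $u\in I$ and $|x|\le1$. For $V=V_i^\lambda$ or $V=V_*$, its expectation is at least $Z(V)^4/64\ge e^{-4(s+\Delta)}/64$. Thus there is a constant $C$, depending only on the model, such that

$$e^{-C\varepsilon_i}\mathcal Lg\le\mathcal L_{V_i^\lambda}g\le e^{C\varepsilon_i}\mathcal Lg\quad\text{on }I,\qquad\text{for all }g\in\mathcal K.$$

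By induction and positivity, $\mathcal L_{V_k^\lambda}\cdots\mathcal L_{V_1^\lambda}1$ is within a factor $\exp(C\sum_i\varepsilon_i)$ of $\mathcal L^k1$ on $I$. Finally, $F_Y$ lies between two positive constants on $I$. The integrand in Lemma 4.7 is therefore $\Theta(\rho^k)$, uniformly in $\lambda$. ∎

#### 4.3.2 Computing the Exponent

For an experiment $A$ with score $x$, put $K(A)=1-Z(A)-J(A)/2$. The power series of $1-\sqrt{1-x^2}$ has nonnegative coefficients, so

$$K(A)\ge\tfrac18\mathbb Ex^4,\qquad K(\theta A)\le\theta^4K(A).$$

Applying Lemma 4.2 to $V_*=\mathsf{BP}(V_*)$ gives

$$s+\frac{\kappa J_*}2\le\log\frac1{Z_*}\le s+\frac{\kappa J_*}2+\kappa\theta^2K(V_*)\le s+\kappa(1-Z_*)\tag{10}$$

and

$$(\chi+\kappa J_*)(1-J_*)\le J_*.\tag{11}$$

We will also use $1-e^{-s}\le\chi$, which follows from $1-\sqrt{1-x^2}\le x^2$.

**Theorem (Restatement of Theorem 2).** *For a universal $c>0$, we have $c(\sqrt D+D)\le\log(1/\rho)\le10(\sqrt D+D)$. Moreover, $\rho\le\min\{\kappa e^{-s},\kappa^{-1/100}\}$.*

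*Proof.* The last claim follows from Lemma 4.9. Put $\alpha=\log(1/\rho)>0$ and $t=-\log(\kappa Z_*)$.

We begin with the upper bound. The last bound in (10) is equivalent to $t+e^{-t}-1\le D$. For $t\ge0$, the left side is at least $t^2/(2+t)$. Hence

$$t\le D+\sqrt{2D}.\tag{12}$$

Similarly, $\log\kappa\le\sqrt{2D}$, since $e^v-1-v\ge v^2/2$ for $v\ge0$. By Lemma 4.9,

$$\alpha\le4t+3\log\kappa\le4D+7\sqrt{2D}\le10(\sqrt D+D).$$

For the lower bound, all implicit constants are universal. Lemma 4.9 and (10) give

$$\alpha\ge s+\kappa J_*/2-\log\kappa,\qquad \alpha\ge\delta\log\kappa.$$

Consequently,

$$-\alpha\le\log\kappa\le100\alpha,\qquad s+\kappa J_*\le202\alpha.$$

Inequality (11) implies $\kappa-1\le\kappa J_*$, and so $D\le203\alpha$. If $\alpha\ge10^{-3}$, this also gives $\sqrt D=O(\alpha)$.

Suppose that $\alpha<10^{-3}$. Then $\kappa-1-\log\kappa=O(\alpha^2)$ and $J_*\le203\alpha<1/2$. Also $1-\kappa\le\alpha$, so (11) yields

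$$\chi/2\le(1-\kappa)J_*+\kappa J_*^2\le\alpha J_*+\kappa J_*^2=O(\alpha^2).$$

Since $s<1$, we have $s\le2(1-e^{-s})\le2\chi$. Thus $D=O(\alpha^2)$, as required. ∎

### 4.4 The Critical Window

**Theorem (Restatement of Theorem 3).** *If $\kappa\to1$, $\chi\to0$ and $|\theta|$ is bounded away from one, then $1-\rho\sim\sqrt{(\kappa-1)^2+4\chi}$.*

*Proof.* We have $s=O(\chi)$ and $D\to0$. By (12), $Z_*\to1$, and hence $J_*\to0$. Inequality (11) gives

$$\chi+(\kappa-1)J_*\le(1+o(1))J_*^2.\tag{13}$$

In particular, $\chi=o(J_*)$. Since $1-Z_*\le\log(1/Z_*)$, inequality (10) implies

$$(1-\kappa\theta^2)K(V_*)\le s+(\kappa-1)J_*/2=o(J_*).$$

Thus $K(V_*)$ and $\mathbb EM^4$ are $o(J_*)$. By the Cauchy–Schwarz inequality, so is $\mathbb E|M|^3$.

We first compute $\rho$ in terms of $J_*$. Uniformly for $u\in I$ and $|z|\le1$,

$$\frac{(1-z^2)^2}{(1+uz)^3}=1-3uz+(6u^2-2)z^2+O(|z|^3),\qquad u\oplus z=u+O(|z|).$$

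For $g(u)=1+6J_*u^2/(1-\theta^2)$, we obtain

$$\kappa^{-1}\mathcal Lg(u)=1+(6u^2-2)J_*+\frac{6\theta^2u^2}{1-\theta^2}J_*+o(J_*)=\big(1-2J_*+o(J_*)\big)g(u).$$

Fact 4.3 then gives

$$1-\rho=2J_*-(\kappa-1)+o(J_*).\tag{14}$$

Next, we prove the reverse of (13). Let $A_i=(\theta V_*)^{[2^{-i}\Delta]}$ and $j_i=2^{-i}\kappa J_*$. By Lemma 4.2, uniformly in $i\ge0$,

$$\frac{j_i}{1+j_i}\le J(A_i)\le j_i,\qquad 1-Z(A_i)\le\frac{j_i}2+2^{-i}\kappa K(V_*)=\frac{j_i}2+o(j_i).$$

Hence $K(A_i)=o(j_i)$, and the score of $A_i$ has fourth moment $o(j_i)$. Observe that

$$\frac{2-x^2-z^2}{1+xz}\ge(2-x^2-z^2)(1-xz)\ge2-2x^2-2z^2.$$

Part 4 of Lemma 4.1 therefore gives $2J(A_i)-J(A_{i-1})\ge(2-o(1))j_i^2$, uniformly in $i\ge1$. Multiply by $2^{i-1}$ and sum over $i$. Since $2^iJ(A_i)\to\kappa J_*$ as $i\to\infty$, we obtain

$$\kappa J_*-J(A_0)\ge(1-o(1))J_*^2.$$

As $J_*\le\chi+J(A_0)$, inequality (13) holds with asymptotic equality. It follows that

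$$\big(2J_*-(\kappa-1)\big)^2=(\kappa-1)^2+4\chi+o(J_*^2).$$

By (13), $2J_*-(\kappa-1)\ge(1-o(1))J_*$. The error terms here and in (14) are therefore of lower order. ∎

### 4.5 Specialization to Gaussian Features

**Theorem (Restatement of Theorem 4).** *We have $\mathcal E_\ell-\mathcal E_\infty=O(\rho^{\ell/2})$. Under the density assumption, which holds for Gaussian features, $\mathcal E_\ell-\mathcal E_\infty=\Theta(\rho^\ell)$.*

*Proof.* An experiment with score $x$ has Bayes misclassification error $(1-\mathbb E|x|)/2$. The scores at depth $\ell$ and at infinite depth have squared $L^2$ distance $R_\ell-R_\infty$. Thus $\mathcal E_\ell-\mathcal E_\infty\le\frac12\sqrt{R_\ell-R_\infty}$, which proves the first claim.

Let $\ell\ge1$. Let $x_\ell$ and $x_\infty$ be the posterior means of $y_o$ at these two depths when the feature of the root is withheld. Define $\varphi(x)=\mathbb E|x+m(X_o)|$. The product rule for scores gives $\mathcal E_\ell=(1-\mathbb E\varphi(x_\ell))/2$, and likewise at infinite depth. Since $x_\ell$ is a conditional expectation of $x_\infty$,

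$$2(\mathcal E_\ell-\mathcal E_\infty)=\mathbb E\big[\varphi(x_\infty)-\varphi(x_\ell)-\varphi'(x_\ell)(x_\infty-x_\ell)\big].\tag{15}$$

If $f$ is the density in the assumption, then $\varphi''(x)=2f(-x)$ almost everywhere on $(-1,1)$. The integrand in (15) thus lies between $0$ and $\|f\|_\infty(x_\infty-x_\ell)^2$.

Both posterior means have the form $\tanh\sum_v\operatorname{artanh}(\theta z_v)$, where $z_v$ is the score of the subtree of the child $v$. This expression is $(1-\theta^2)^{-1}$-Lipschitz in each $z_v$. Hence (15) is at most

$$\|f\|_\infty(1-\theta^2)^{-2}(\Delta+\Delta^2)(R_{\ell-1}-R_\infty).$$

For a lower bound, keep only the event that the root has exactly one child. On this event, both posterior means have the form $\theta z_v$ and lie in $I$. So (15) is at least

$$\Delta e^{-\Delta}\theta^2\big(\inf\nolimits_If\big)(R_{\ell-1}-R_\infty).$$

Theorem 1 now gives the claim.

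For Gaussian features, $m(X_o)=\tanh h$, where $h$ is an equal mixture of $\mathcal N(\pm\gamma^2,\gamma^2)$. Thus $f(\tanh h)$ is $\cosh^2h$ times the density of this mixture, which is continuous, positive and bounded. Revealed labels only rescale $f$ and add atoms at $\pm1$. ∎

### 4.6 Non-asymptotic Analysis

We use a quantitative form of the tree coupling of Mossel, Neeman and Sly [13], and include its proof.

**Theorem (Restatement of Theorem 5).** *For some $\beta>0$, we have $|R_{n,\ell}-R_\ell|+|\mathcal E_{n,\ell}-\mathcal E_\ell|=O(n^{-\beta})$ uniformly in $\ell\le\infty$. The depth law (2) holds for $n^{-\beta/2}\le\epsilon<1$ and is attained by Architecture 1.*

*Proof.* Let $\ell_n=\lfloor\log n/(8\log(1+\Delta))\rfloor-1$, and first take $\ell\le\ell_n$. By symmetry we may fix the root. Let $U$ be the set of nodes within distance $\ell$ of it, and let $\mathcal T$ be the subgraph formed by the root and all edges that meet $U$. Call $\mathcal T$ *good* if it is a tree with at most $n^{1/4}$ nodes.

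Consider first the Erdős–Rényi graph $G(n,\Delta/n)$. The expected size of $\mathcal T$ is at most $(1+\Delta)^{\ell+1}\le n^{1/8}$, so it exceeds $n^{1/4}$ with probability at most $n^{-1/8}$. Until this size is reached, each step of breadth-first search finds $\mathrm{Bin}(n-j,\Delta/n)$ new nodes, for some $j\le n^{1/4}$. This law is within $O(n^{-3/4})$ of $\mathrm{Poi}(\Delta)$ in total variation, and the step closes a cycle with probability $O(n^{-3/4})$. Hence there is a coupling under which, with probability $1-O(n^{-1/8})$, the graph $\mathcal T$ is good and has the shape of the first $\ell+1$ generations of the Galton–Watson tree.

Define an auxiliary law $\mathbb Q$ as follows. Draw $\mathcal T$ from $G(n,\Delta/n)$, and output a failure symbol if it is not good. Otherwise, label $\mathcal T$ as in the limit tree, and give all other nodes independent uniform labels. Then draw the features, and the edges between nodes outside $U$, as in the CSBM. On good outcomes, the CSBM law $\mathbb P$ satisfies

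$$\Psi:=\frac{d\mathbb P}{d\mathbb Q}=\prod_{\{u,v\}}(1-\eta\,y_uy_v),\qquad \eta=\frac{\theta\Delta}{n-\Delta},$$

where the product is over the non-edges that meet $U$.

There are at most $n^{5/4}$ factors. For large $n$,

$$1-\Psi\le-\log\Psi\le|\eta|\,\Big|\sum_{\{u,v\}}y_uy_v\Big|+\eta^2n^{5/4}.$$

Pairs inside $\mathcal T$ contribute at most $n^{1/2}$ to the sum. The other pairs contribute $(\sum_{u\in U}y_u)(\sum_{v\notin\mathcal T}y_v)$, whose expected absolute value under $\mathbb Q$ is at most $n^{3/4}$. Therefore

$$d_{\rm TV}(\mathbb P,\mathbb Q)=\mathbb Q(\text{failure})+\mathbb E_{\mathbb Q}[(1-\Psi)_+;\ \text{good}]=O(n^{-1/8}).$$

Under $\mathbb Q$, given a good $\mathcal T$, the labels and features on $U$ follow the tree model. Given also the labels of the nodes of $\mathcal T$ outside $U$, they are independent of all remaining data. Since predictions can be restricted to $[-1,1]$, the loss is bounded, and we conclude that

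$$R_{n,\ell}=R_\ell+O(n^{-1/8}),\qquad R_{n,\infty}\ge\bar R_\ell-O(n^{-1/8}).$$

The first estimate also holds for the risk of Architecture 1.

For $\ell_n<\ell\le\infty$, monotonicity places both $R_{n,\ell}$ and $R_\ell$ within $O(n^{-1/8})$ of the interval $[\bar R_{\ell_n},R_{\ell_n}]$. By Theorem 1, this interval has length $O(\rho^{\ell_n})$. The same argument applies to the misclassification error, where the corresponding interval has length at most $\frac12(R_{\ell_n}-\bar R_{\ell_n})^{1/2}$. This proves the uniform bound with

$$\beta=\min\left\{\frac18,\ \frac{\log(1/\rho)}{16\log(1+\Delta)}\right\}.$$

If $\epsilon\ge n^{-\beta/2}$, the error $O(n^{-\beta})$ is $o(\epsilon)$, and the depth (2) is less than $\ell_n$ for large $n$. Theorems 1 and 4 give the remaining claims. ∎

## 5 Conclusion and Future Work

We determined the depth that message passing needs in order to reach the global Bayes risk on the sparse two-class CSBM. As $\epsilon\to0$, it has order $\log(1/\epsilon)/(\sqrt D+D)$, where the single quantity $D=s+\kappa-1-\log\kappa$ combines the graph and the features. The lower bound holds for every architecture of a given depth, and belief propagation matches it.

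The following limitations suggest further work. (1) Theorem 2 is sharp only up to universal constants, and we have not optimized the power $1/100$. (2) Our lower bound for the misclassification error needs the density assumption. For discrete features, we prove a matching lower bound only for squared error. (3) The doubling lemma is specific to two classes. With many classes, local and global Bayes risks can differ, and it would be interesting to find the depth law in the regimes where they agree.
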